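\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\wind}{wind}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\numberwithin{equation}{section}

\title{Relative-error compression of para-Hermitian rational matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The size of a strongly minimal $*$-palindromic linearization associated with a para-Hermitian rational matrix $R(z)$ is governed by the McMillan degree of $R(z)$. We study how far this degree can be lowered if all eigenvalues of $R(z)$ must be kept to relative accuracy $\varepsilon$ along the whole unit circle. Let $\rho_j$ be the Hankel singular values of the phase of $R(z)$. Over the complex field, and for $0<\varepsilon\le1$, we construct a congruence close to the identity that achieves this accuracy and leaves at most $\sum_j\min\{1,200\rho_j/\varepsilon\}$ poles in the open unit disk. The matrix may be indefinite or singular, and the constant depends neither on its size nor on its conditioning. Zeros and poles on the unit circle are preserved exactly, while the others may change. For $\varepsilon\le1/2$ and every strictly decreasing list of values $\rho_j\in(0,1)$, the bound is optimal in the worst case, up to the value of the constant $200$ and rounding. The same method gives relative approximations of spectral densities and of stable transfer functions. For small errors, it replaces the sum of the discarded values in the classical bounds for stochastic model reduction by a constant times a mean.
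\end{abstract}

\section{Introduction}

Rational matrices that are Hermitian on the unit circle $S^1$ describe spectral densities, Popov functions in optimal control, and covariances in multichannel signal processing. Writing $F^\sharp(z):=F(1/\overline z)^*$, a square rational matrix $R(z)$ is called \emph{para-Hermitian} (resp., \emph{para-skew-Hermitian}) if $R^\sharp=R$ (resp., $R^\sharp=-R$). Dopico, Noferini, Quintana and Van Dooren \cite{DNQV} proved that $(1+z)R(z)$ then has a strongly minimal $*$-palindromic (resp., $*$-anti-palindromic) linearization. This holds also when $R$ is singular or has zeros and poles on $S^1$.

In the explicit constructions of \cite[Section 6]{DNQV}, the size of the pencil is set by the exact rank of a block Hankel matrix. For measured or computed data this rank is usually very large, and one has to decide how much of it is needed. A small additive perturbation is a poor basis for that decision, because it can change the normal rank, the inertia and the zeros on $S^1$. We therefore ask how small the pencil can be if every eigenvalue of $R(z)$, however large or small, must be kept to a given \emph{relative} accuracy for all $z\in S^1$. The answer involves the following quantities.

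\begin{definition}\label{def:phase}
Let $G\in\C(z)^{m\times q}$ have normal rank $p\ge1$. Write $G=V\Theta$, where $\Theta\Theta^\sharp=I_p$, and where $V$ and some rational left inverse of $V$ have no poles in the open unit disk. We call $\Theta$ the \emph{phase} of $G$. If $\Theta(z)=\sum_n\Theta_nz^n$ on $S^1$, the singular values $1\ge\rho_1(G)\ge\rho_2(G)\ge\cdots$ of $[\Theta_{-i-j-1}]_{i,j\ge0}$ are the \emph{relative Hankel singular values} of $G$. For $\tau>0$ we set
\[
n_G(\tau):=\sum_j\min\{1,\rho_j(G)/\tau\}.
\]
\end{definition}

The number of nonzero $\rho_j(G)$ is the number of poles of $G$ in the open unit disk. If $G$ is the minimum phase factor of a spectral density without poles on $S^1$, then the $\rho_j(G)$ are the canonical correlations between the past and the future of the process \cite{JH,Peller}.

Our main result, Theorem \ref{th:para}, states that for every nonzero para-Hermitian $R$ and every $0<\varepsilon\le1$ there is a rational matrix $\Delta$, of norm at most $\varepsilon/3$ on $S^1$, such that
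\[
\widetilde R=(I+\Delta)^\sharp R\,(I+\Delta)
\]
has at most $n_R(\varepsilon/200)$ poles in the open unit disk. Conversely, for $\varepsilon\le1/2$, relative accuracy $\varepsilon$ can require $n_R(2\varepsilon)-1/2$ such poles (Theorem \ref{th:lower}).

The closest earlier results concern stable transfer functions and their spectral densities. Model reduction through the phase goes back to Desai and Pal \cite{DP} and to Jonckheere and Helton \cite{JH}. For a stable $G$ that is invertible on $S^1$, Green \cite{Green} proved that balanced stochastic truncation gives a model $G(I+\Delta)$ of degree $r$ with
\begin{equation}\label{eq:green}
\max_{z\in S^1}\|\Delta(z)\|_2\le\prod_{j>r}\frac{1+\rho_j}{1-\rho_j}-1 .
\end{equation}
Related bounds are due to Glover \cite{Glover86} and to Wang and Safonov \cite{WS}. For distinct $\rho_j$, all of these are at least $\sum_{j>r}\rho_j$. Corollary \ref{cor:order} gives instead the bound $66\,\tau_r$ whenever $\tau_r<1/200$, where
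\begin{equation}\label{eq:taur}
\tau_r:=\min_{0\le k\le r}\ \frac1{r+1-k}\sum_{j>k}\rho_j .
\end{equation}
The choice $k=r$ recovers the sum, and the minimum can be smaller by a factor of order $r$. Table \ref{tab} lists the three forms of our result.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Given matrix & Approximation & Theorem\\ \hline
Arbitrary $G$ & $G(I+\Delta)$ & \ref{th:main}\\ \hline
Para-(skew-)Hermitian $R$ & $(I+\Delta)^\sharp R(I+\Delta)$ & \ref{th:para}\\ \hline
Spectral density $\Phi$ & $(1-\varepsilon)\Phi\le\widetilde\Phi\le(1+\varepsilon)\Phi$ & \ref{th:density}\\ \hline
\end{tabular}
\caption{The notions of relative approximation considered here.}
\label{tab}
\end{table}

\begin{remark}
For the \emph{additive} approximation of scalar functions, the gain of a factor $r$ follows from the work of Pekarskii \cite{Pek} and Peller \cite{Peller}. Dividing an additive bound by the smallest singular value of $R$ on $S^1$ gives a relative bound that deteriorates with the conditioning. It gives nothing if $R$ is singular or has a zero on $S^1$. We use an additive estimate only as one step of a nonlinear iteration, in which it is always applied to a phase.
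\end{remark}

Section \ref{sec:prel} collects the classical facts that we need, and Section \ref{sec:lower} proves the lower bounds. In Section \ref{sec:add} we prove the additive estimate, with a constant that is independent of the matrix size. Section \ref{sec:fact} contains the central idea, a factorization step that contracts all the relative Hankel singular values at once. The main theorems and their consequence for palindromic linearizations are in Section \ref{sec:main}. Section \ref{sec:concl} discusses what remains open.

\section{Preliminaries}\label{sec:prel}

All coefficients are complex, and poles are counted with their Smith--McMillan multiplicities. We denote by $\delta(F)$ the McMillan degree of a rational matrix $F$, by $d(F)$ the number of its poles in the open unit disk, and by $\delta_{S^1}(F)$ the number of its poles on $S^1$. Then
\[
d(FG)\le d(F)+d(G),\qquad \delta(FG)\le\delta(F)+\delta(G),
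\]
and $\delta(F)=d(F)+d(F^\sharp)+\delta_{S^1}(F)$.

Let $\cR$ be the set of rational matrices without poles on $S^1$, and let $\|F\|:=\max_{z\in S^1}\|F(z)\|_2$. A matrix $F\in\cR$ is \emph{stable} if $d(F^\sharp)=0$ and \emph{anti-stable} if $d(F)=0$. A \emph{stable unit} is a square stable matrix with a stable inverse, and \emph{anti-stable units} are defined in the same way. If $\Delta$ is square and stable with $\|\Delta\|<1$, then $I+\Delta$ is a stable unit by the maximum principle. A square matrix $U$ is \emph{para-unitary} if $UU^\sharp=I$. For $F\in\cR$ invertible on $S^1$, $\wind F$ denotes the winding number of $\det F$. It vanishes if $F$ is a unit or if $\|F-I\|<1$.

Let $H_+$ and $H_-$ be the spaces of vector functions in $L^2(S^1)$ with only nonnegative and only negative frequencies, respectively, and let $P_\pm$ be the orthogonal projections onto them. For $F\in\cR$, the Toeplitz and Hankel operators are $T_Fx:=P_+(Fx)$ and $\Gamma_Fx:=P_-(Fx)$, for $x\in H_+$. If $F_{in}(z)=\sum_{n\ge1}F_{-n}z^{-n}$ is the stable part of $F$, then $\Gamma_F$ has the matrix $[F_{-i-j-1}]_{i,j\ge0}$. We denote its singular values by $\sigma_1(F)\ge\sigma_2(F)\ge\cdots$. We have $\rank\Gamma_F=d(F)$ and $\sigma_1(F)\le\|F\|$ \cite{Peller}. The identity $\Gamma_{FG}=\Gamma_FT_G+P_-F\,\Gamma_G$ gives
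\begin{equation}\label{eq:prod}
\sigma_{j+d(G)}(FG)\le\sigma_j(F)\|G\|,\qquad
\sigma_{j+d(F)}(FG)\le\|F\|\,\sigma_j(G).
\end{equation}
In particular, an anti-stable factor causes no shift of the index. The next lemma is also well known; see \cite{Peller}.

\begin{lemma}\label{lem:index}
Let $U$ be para-unitary and let $w=\wind U$. Then $\sigma_j(U^\sharp)=\sigma_{j-w}(U)$ whenever $j\ge1$ and $j-w\ge1$. Moreover, $d(U^\sharp)=d(U)+w$, and at least $-w$ of the numbers $\sigma_j(U)$ are equal to $1$.
\end{lemma}

\begin{proof}
We have $\Gamma_U^*\Gamma_U=I-T_U^*T_U$ and $\Gamma_{U^\sharp}^*\Gamma_{U^\sharp}=I-T_UT_U^*$. These operators have the same eigenvalues in $(0,1)$, with the same multiplicities. The multiplicities of the eigenvalue $1$ are $\dim\ker T_U$ and $\dim\ker T_U^*$, and their difference is the Fredholm index $-w$ of $T_U$.
\end{proof}

By a \emph{spectral density} we mean a nonzero para-Hermitian matrix that is positive semidefinite at the points of $S^1$ that are not poles. We use three classical theorems. Theorems \ref{th:youla} and \ref{th:glover} were originally stated for the imaginary axis. They are transferred to $S^1$ by $z=(1+s)/(1-s)$, which preserves degrees, supremum norms and Hankel singular values.

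\begin{theorem}[Youla \cite{Youla}]\label{th:youla}
An $m\times m$ spectral density $\Phi$ of normal rank $p$ can be written as $\Phi=WW^\sharp=VV^\sharp$, with $W$ and $V$ of size $m\times p$. Here $W$ and a left inverse $W^+$ have all their poles in the closed unit disk, while $V$ and a left inverse $V^+$ have no poles in the open unit disk. Both factors are unique up to constant unitary right factors.
\end{theorem}

We call $W$ the \emph{minimum phase factor} of $\Phi$. If $\Phi\in\cR$, then $W$ is stable and $V$ is anti-stable. If, in addition, $\Phi$ is positive definite on $S^1$, then both are units.

The factorization in Definition \ref{def:phase} is obtained from $GG^\sharp=VV^\sharp$ by setting $\Theta=V^+G$, because $G$ and $V$ have the same column space over $\C(z)$. By uniqueness, the numbers $\rho_j(G)=\sigma_j(\Theta)$ are well defined. Since $d(V)=d(V^+)=0$,
\begin{equation}\label{eq:dphase}
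d(GN)=d(\Theta N)\quad\text{for every rational matrix $N$ with $q$ rows.}
\end{equation}

\begin{theorem}[Canonical factorization \cite{CG}]\label{th:wh}
If $M\in\cR$ is square and $\|M-I\|<1$, then $M=M_-M_+$, where $M_-$ is a stable unit and $M_+$ is an anti-stable unit.
\end{theorem}

\begin{theorem}[Glover {\cite[Theorem 6.3]{Glover84}}]\label{th:glover}
Let $F\in\cR$ be square. Let $\sigma>0$ be a singular value of $\Gamma_F$ of multiplicity $\mu$, and let $k$ be the number of singular values larger than $\sigma$. Then there is a para-unitary matrix $E$ such that
\[
d(F-\sigma E)\le k\qquad\text{and}\qquad\wind E=-(2k+\mu).
\]
\end{theorem}

The winding number is read off from Glover's construction as follows. Let $n=d(F)$. In the variable $s$, he gives a realization $(A,B,C,D)$ of $\sigma E$ in which $A$ has $n+k$ eigenvalues in the open left half-plane and its other $n-k-\mu$ eigenvalues in the open right half-plane. The realization satisfies $AP+PA^*+BB^*=0$ and $DB^*+CP=0$, with $P$ invertible. Thus $A-BD^{-1}C=-PA^*P^{-1}$, and $\det E$ is a constant multiple of $\det(sI+A^*)/\det(sI-A)$. Hence $\wind E=(n-k-\mu)-(n+k)$.

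\section{Relative accuracy cannot be achieved with too few poles}\label{sec:lower}

We begin with an obstruction that applies to every matrix.

\begin{prop}\label{prop:lower}
The following statements hold:
\begin{itemize}
\item[\rm(a)] If $G\ne0$ is rational and $\Delta\in\cR$ satisfies $\|\Delta\|\le\varepsilon$, then $d(G(I+\Delta))\ge\#\{j:\rho_j(G)>\varepsilon\}$.
\item[\rm(b)] Let $\Phi$ be a spectral density with minimum phase factor $W$, and let $0<\varepsilon\le1$. If $\widetilde\Phi$ is para-Hermitian and $(1-\varepsilon)\Phi\le\widetilde\Phi\le(1+\varepsilon)\Phi$ on $S^1$, then $d(\widetilde\Phi)\ge\#\{j:\rho_j(W)>\varepsilon\}$.
\end{itemize}
\end{prop}

\begin{proof}
For (a), the Hankel operator of $\Theta(I+\Delta)$ is within $\varepsilon$ of $\Gamma_\Theta$, and its rank is $d(G(I+\Delta))$ by \eqref{eq:dphase}. For (b), the inequalities imply that $\widetilde\Phi=W(I+Y)W^\sharp$ with $Y\in\cR$ and $\|Y\|\le\varepsilon$. Since $W(I+Y)=\widetilde\Phi\,(W^+)^\sharp$ and $d((W^+)^\sharp)=0$, the claim follows from (a).
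\end{proof}

Values $\rho_j$ below the tolerance also have a cost, as the next theorem shows.

\begin{theorem}\label{th:lower}
Let $1>\rho_1>\cdots>\rho_n>0$ and $0<\varepsilon\le1/2$. There is a scalar stable unit $W$ with the following properties. The nonzero relative Hankel singular values of both $W$ and $R=WW^\sharp$ are $\rho_1,\dots,\rho_n$, and every para-Hermitian $\widetilde R$ with $|\widetilde R-R|\le\varepsilon R$ on $S^1$ satisfies
\[
d(\widetilde R)\ge n_R(2\varepsilon)-\tfrac12 .
\]
\end{theorem}

\begin{proof}
We work in the variable $s$ and use widely separated poles, as in the classical examples for additive bounds \cite{Glover84}. For $x\in(0,1)^n$ and $\nu>1$, let
\[
W(s)=\prod_{j=1}^n\frac{s+\kappa_j\nu^j}{s+\nu^j},\qquad\kappa_j=\frac{1+x_j}{1-x_j}.
\]
Both $W$ and $R(s)=W(s)W(-s)$ have the phase $W(s)/W(-s)$. Its stable part is $\sum_j2y_j\nu^j/(s+\nu^j)$, and computing the residues shows that $y_j\to x_j$ as $\nu\to\infty$, locally uniformly in $x$. The associated Hankel operator on $L^2(0,\infty)$ is $\sum_jy_jf_jf_j^*$, where the unit vectors $f_j(t)=\sqrt{2\nu^j}\,e^{-\nu^jt}$ become orthogonal in the limit. Hence the vector $g_\nu(x)$ of its first $n$ singular values tends to $x$, uniformly on a small closed ball around $\rho=(\rho_1,\dots,\rho_n)$. For large $\nu$, Brouwer's theorem applied to $x\mapsto x-g_\nu(x)+\rho$ gives points $x^{(\nu)}\to\rho$ with $g_\nu(x^{(\nu)})=\rho$. Let $R_\nu$ be the corresponding function $R$.

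Suppose that, along a sequence $\nu\to\infty$, there are para-Hermitian $\widetilde R_\nu$ with $|\widetilde R_\nu-R_\nu|\le\varepsilon R_\nu$ and $d(\widetilde R_\nu)\le r$. It suffices to prove that
\begin{equation}\label{eq:count}
\sum_j\min\{1,\rho_j/(2\varepsilon)\}\le r+\tfrac12 .
\end{equation}
The function $\widetilde R_\nu$ is finite and positive on the extended imaginary axis. Therefore $\widetilde R_\nu(i\omega)=c\prod_l|i\omega-a_l|^2/|i\omega-b_l|^2$, with at most $r$ factors. For $j=0,\dots,n$, the interval $(\nu^j,\nu^{j+1})$ has an open subinterval with endpoint ratio $\nu^{1/(2r+1)}$ that contains none of the numbers $|a_l|,|b_l|$. Let $\omega_j$ be its geometric midpoint. For $\omega\in[\omega_j,2\omega_j]$ we have
\[
\widetilde R_\nu(i\omega)=c_j\,\omega^{2e_j}(1+o(1)),\qquad
c_j:=c\,\frac{\prod_{|a_l|>\omega_j}|a_l|^2}{\prod_{|b_l|>\omega_j}|b_l|^2},
\]
where $e_j:=\#\{l:|a_l|<\omega_j\}-\#\{l:|b_l|<\omega_j\}$. Since $R_\nu(2i\omega_j)/R_\nu(i\omega_j)\to1$ and $(1+\varepsilon)/(1-\varepsilon)\le3<4$, we must have $e_j=0$ for large $\nu$.

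Let $J$ be the set of indices $j\in\{1,\dots,n\}$ such that $(\omega_{j-1},\omega_j)$ contains some $|b_l|$. Then $\#J\le r$, and after passing to a subsequence $J$ does not depend on $\nu$. If $j\notin J$, then $e_{j-1}=e_j$ shows that this interval contains no $|a_l|$ either, so $c_{j-1}=c_j$. On the other hand,
\[
\log\frac{R_\nu(i\omega_{j-1})}{R_\nu(i\omega_j)}\longrightarrow4\artanh\rho_j .
\]
Summing over any run of consecutive indices outside $J$, we obtain $4\sum\artanh\rho_j\le2\artanh\varepsilon\le4\varepsilon$. Hence $\sum\rho_j\le\varepsilon$ on each run.

Each maximal run thus contributes at most $1/2$ to \eqref{eq:count}. Every maximal run other than the first is immediately preceded by an index $j\in J$. This index has $\rho_j\le\varepsilon$, because the list decreases, so the run and the index together contribute at most $1$. Each remaining index in $J$ contributes at most $1$. This proves \eqref{eq:count}.
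\end{proof}

\section{Additive approximation of the stable part}\label{sec:add}

For scalar functions, and with an unspecified constant, Proposition \ref{prop:add} below follows from \cite{Pek,Peller}. We need a constant that does not depend on the matrix size, so we give a complete proof. The fixed point equation in the next lemma is a complementarity problem for the Stein operator, of the kind studied in \cite{GP}. It was suggested by the divisible sandpile model \cite{LP}.

\begin{lemma}\label{lem:stein}
Let $\Lambda\in\C^{N\times N}$ with $\|\Lambda\|_2<1$, let $t>0$, and let $k\ge0$ be an integer. If $B\in\C^{N\times q}$ satisfies $\|B\|_F^2\le(k+1)t$, then there are constant matrices $X,S_0,S_1$ and a stable matrix $b(z)=(zI-K_{11})^{-1}K_{12}$, with $K_{11}$ of order at most $k$, such that $S(z):=S_0+S_1b(z)$ satisfies
\[
\|S\|\le\sqrt t\qquad\text{and}\qquad B-S(z)=(zI-\Lambda)Xb(z).
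\]
\end{lemma}

\begin{proof}
Taking the positive part $Z_+$ of a Hermitian matrix is nonexpansive in the Frobenius norm. By the contraction principle, there is a Hermitian $Z$ with
\[
Z=BB^*+\Lambda P\Lambda^*,\qquad P:=(Z-tI)_+ .
\]
Clearly $Z\ge0$. Hence $0\le Z-P\le tI$, and $Z-P$ acts as $tI$ on the range of $P$. If $P\ne0$, then
\[
t\rank P\le\tr(Z-P)=\|B\|_F^2-\tr\big(P(I-\Lambda^*\Lambda)\big)<(k+1)t .
\]
Thus $P=XX^*$, where $X$ has full column rank and at most $k$ columns (none if $P=0$). The inequality $\Lambda XX^*\Lambda^*+BB^*\le XX^*+tI$ yields a matrix $K$ with $\|K\|_2\le1$ such that
\[
\begin{bmatrix}\Lambda X&B\end{bmatrix}
=\begin{bmatrix}X&\sqrt t\,I\end{bmatrix}K,\qquad
K=\begin{bmatrix}K_{11}&K_{12}\\K_{21}&K_{22}\end{bmatrix}.
\]
If $K_{11}y=\zeta y$ with $|\zeta|=1$, then $K_{21}y=0$, so $\Lambda Xy=\zeta Xy$ and $y=0$. Hence $b$ is stable. Set $S:=\sqrt t\,(K_{22}+K_{21}b)$. Then
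\[
K\begin{bmatrix}b(z)\\I\end{bmatrix}=\begin{bmatrix}zb(z)\\S(z)/\sqrt t\end{bmatrix}.
\]
For $|z|=1$ this gives $\|S(z)\|_2\le\sqrt t$. Multiplying on the left by $\begin{bmatrix}X&\sqrt t\,I\end{bmatrix}$ gives $\Lambda Xb+B=zXb+S$, which is the required identity.
\end{proof}

\begin{prop}\label{prop:add}
Let $F\in\cR$, $v:=\sum_j\sigma_j(F)$ and $\eta>0$. There is a stable matrix $E$ such that $\|E\|\le\eta$ and $d(F-E)\le6v/\eta$.
\end{prop}

\begin{proof}
We may assume that $v>0$. Set $k:=\lfloor3v/\eta\rfloor$ and $t:=3v/(k+1)<\eta$.

We first expand $F_{in}$ in simple fractions, following the scalar argument of Bonsall and Walsh \cite{BW}. Let $\gamma_i$ be the Taylor coefficients of $(1-x)^{-3/2}$. Then $\sum_{i+j=n}\gamma_i\gamma_j=(n+1)(n+2)/2$, and $\gamma_i^2/(i+1)$ increases to $4/\pi$. For $|a|\le1$, define
\[
A(a):=\sum_{n\ge0}(n+1)(n+2)F_{-n-1}\overline a^{\,n}
=2\sum_{i,j\ge0}\gamma_i\gamma_j\overline a^{\,i+j}F_{-i-j-1}.
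\]
Let $da$ be the normalized area measure on the unit disk, so that $\int|a|^{2n}da=1/(n+1)$. Comparing coefficients gives
\[
F_{in}(z)=\int A(a)\,\frac{1-|a|^2}{z-a}\,da,\qquad|z|\ge1,
\]
and the scalar kernel is bounded by $2$. Write the singular value decomposition of $\Gamma_F$ blockwise as $F_{-i-j-1}=\sum_l\sigma_l(F)\,x_{li}y_{lj}^*$. Then $A(a)=2\sum_l\sigma_l(F)\,x_l(a)y_l(a)^*$, where $x_l(a)=\sum_i\gamma_i\overline a^{\,i}x_{li}$ and $y_l(a)=\sum_j\gamma_ja^jy_{lj}$. Both vectors have squared $L^2(da)$ norm at most $4/\pi$. So the integral of the trace norm of $A(a)$ is at most $8v/\pi<3v$.

Now restrict the integral to a slightly smaller disk, replace it by a Riemann sum, and split each coefficient into rank one terms by its singular value decomposition. Note that $(1-|a|^2)/(z-a)$ differs from $(1-\overline az)/(z-a)$ by a constant. We obtain a diagonal matrix $\Lambda$ with $\|\Lambda\|_2<1$, and constant matrices $B,C,D$, such that
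\[
F_{in}=D+C\Omega B+E_0,\qquad\Omega(z):=(I-z\Lambda^*)(zI-\Lambda)^{-1}.
\]
Here $\|B\|_F^2=\|C\|_F^2\le3v$, and $E_0$ is stable with $\|E_0\|\le\eta-t$. The matrix $\Omega$ is stable and para-unitary.

Apply Lemma \ref{lem:stein} to $B$. Apply it also to $C^T$ and transpose the result. This gives a stable $c(z)=J_1(zI-J)^{-1}$, with $J$ of order at most $k$, and a matrix $T=T_0+cT_1$ such that $\|T\|\le\sqrt t$ and $C-T=cY(zI-\Lambda)$, with $Y$ constant. Then
\begin{align*}
C\Omega B-T\Omega S&=(C-T)\Omega B+T\Omega(B-S)\\
&=cY(I-z\Lambda^*)B+(T_0+cT_1)(I-z\Lambda^*)Xb .
\end{align*}
Since $zc=J_1+cJ$ and $zb=K_{12}+K_{11}b$, this matrix has the form $\begin{bmatrix}I&c\end{bmatrix}\Xi\begin{bmatrix}I\\b\end{bmatrix}$ with $\Xi$ constant. Its degree is therefore at most $2k\le6v/\eta$. The matrix $E:=E_0+T\Omega S$ has the required properties.
\end{proof}

\section{Factorization into stable and anti-stable factors}\label{sec:fact}

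Let $X$ be a stable or an anti-stable unit, and write $XX^\sharp=WW^\sharp=VV^\sharp$ as in Theorem \ref{th:youla}. We can take $W=X$ in the first case and $V=X$ in the second. We measure the complexity of $X$ by
\[
v(X):=\sum_j\sigma_j(\Theta),\qquad\Theta:=V^{-1}W .
\]
The substitution $z\mapsto1/z$ exchanges the two kinds of units. It replaces $\Theta(z)$ by $\Theta^\sharp(1/z)$, whose Hankel matrix is the conjugate transpose of that of $\Theta$. Hence it preserves $v(X)$.

The following lemma converts an additive approximation of a phase into a factorization. Its key feature is that the second factor is controlled by $E^\sharp\Theta$. If the error $E$ is small and stable, then \eqref{eq:prod} shows that every Hankel singular value of $E^\sharp\Theta$ is much smaller than the corresponding one of $\Theta$.

\begin{lemma}\label{lem:deflate}
Let $\Theta$ be para-unitary, and let $E\in\cR$ be of the same size, with $\|E\|\le\eta<1$. Factor $M:=I-\Theta^\sharp E$ as $M_-M_+$ according to Theorem \ref{th:wh}. Then
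\[
d(\Theta M_-)=d(\Theta-E)\qquad\text{and}\qquad
v(M_+)\le\frac1{1-\eta}\sum_j\sigma_j(E^\sharp\Theta).
\]
\end{lemma}

\begin{proof}
The equality holds because $\Theta M_-=(\Theta-E)M_+^{-1}$ and $M_+$ is an anti-stable unit. Let $W$ be a stable unit with $WW^\sharp=M_+M_+^\sharp$. The matrix $\Theta':=M_+^{-1}W$ is para-unitary, so
\[
\Theta'=(\Theta'^{\,-1})^\sharp=M_+^\sharp(W^{-1})^\sharp=M^\sharp A,\qquad
A:=\big((M_-W)^{-1}\big)^\sharp .
\]
The matrix $A$ is anti-stable. It equals $(M^\sharp)^{-1}\Theta'$, so $\|A\|\le1/(1-\eta)$. Since $M^\sharp=I-E^\sharp\Theta$, \eqref{eq:prod} gives $\sigma_j(\Theta')\le\sigma_j(E^\sharp\Theta)/(1-\eta)$ for all $j$.
\end{proof}

Observe that no bound on the norms of $M_-$ and $M_+$ is needed. We now iterate the lemma, alternating between the two sides of the unit circle.

\begin{prop}\label{prop:iterate}
Let $X$ be a stable or an anti-stable unit, and let $0<\eta\le1/5$. There is $L\in\cR$ such that
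\[
\|X^{-1}L-I\|\le e^{2\eta}-1\qquad\text{and}\qquad\delta(L)\le12\,v(X)/\eta .
\]
\end{prop}

\begin{proof}
Set $X_0:=X$ and $\eta_i:=2^{-i}\eta$. We construct units $X_i$, alternately stable and anti-stable, and matrices $M_i,K_i\in\cR$ such that
\begin{equation}\label{eq:step}
X_iM_i=K_iX_{i+1},\quad\|M_i-I\|\le\eta_i,\quad
\delta(K_i)\le\frac{6v(X_i)}{\eta_i},\quad v(X_{i+1})\le\frac{v(X_i)}4 .
\end{equation}

Suppose first that $X_i$ is stable, and write $X_i=V\Theta$ as in Definition \ref{def:phase}. Proposition \ref{prop:add} gives a stable $E$ with $\|E\|\le\eta_i$ and $d(\Theta-E)\le6v(X_i)/\eta_i$. With the notation of Lemma \ref{lem:deflate}, set
\[
M_i:=M,\qquad K_i:=X_iM_-,\qquad X_{i+1}:=M_+ .
\]
Since $K_i$ is stable, \eqref{eq:dphase} gives $\delta(K_i)=d(\Theta M_-)=d(\Theta-E)$. Since $E^\sharp$ is anti-stable, $\sigma_j(E^\sharp\Theta)\le\eta_i\sigma_j(\Theta)$. Hence $v(X_{i+1})\le v(X_i)\,\eta_i/(1-\eta_i)\le v(X_i)/4$, and \eqref{eq:step} holds. If $X_i$ is anti-stable, we apply this construction to $X_i(1/z)$ and then substitute $1/z$ for $z$ again.

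It follows from \eqref{eq:step} that $\delta(K_i)\le6\cdot2^{-i}v(X)/\eta$. These degrees add up to at most $12v(X)/\eta$, and $K_i$ is constant for all $i\ge i_0$, for some $i_0$. The matrices
\[
X_{i_0}M_{i_0}\cdots M_{i-1}=K_{i_0}\cdots K_{i-1}X_i,\qquad i>i_0,
\]
converge uniformly on $S^1$, because $\sum_i\eta_i<\infty$. They are alternately stable and anti-stable. Thus all Fourier coefficients of nonzero index of the limit vanish, and the limit is a constant matrix $K$. Set $L:=K_0\cdots K_{i_0-1}K$. On $S^1$ we have $X^{-1}L=\lim_iM_0\cdots M_i$, and therefore $\|X^{-1}L-I\|\le\prod_i(1+\eta_i)-1\le e^{2\eta}-1$.
\end{proof}

The matrix $L$ has, in general, poles on both sides of $S^1$. When a stable unit is being approximated, this can be corrected without increasing the degree.

\begin{lemma}\label{lem:stabilize}
Let $W$ be a stable unit, and let $L\in\cR$ satisfy $\|W^{-1}L-I\|\le\eta<1$. Then there is a stable $L'$ with $\delta(L')\le\delta(L)$ and $\|W^{-1}L'-I\|\le2\eta/(1-\eta)$.
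\end{lemma}

\begin{proof}
We may assume that $L$ is not stable. Set $N:=W^{-1}L$. By Theorem \ref{th:youla}, $L=W_LU$, where $W_L$ is a stable unit and $U$ is para-unitary. Since $\wind U=\wind N=0$, Lemma \ref{lem:index} gives $d(U)=d(U^\sharp)=d(L^\sharp)>0$.

The matrix $W_L^{-1}W=UN^{-1}$ is stable and has norm at most $1/(1-\eta)$. From $U^\sharp=N^\sharp(W_L^{-1}W)^\sharp$ and \eqref{eq:prod}, we get
\[
0<\sigma:=\sigma_1(U^\sharp)\le\frac{\sigma_1(N^\sharp-I)}{1-\eta}\le\frac\eta{1-\eta}.
\]
Theorem \ref{th:glover}, with $k=0$, gives a para-unitary $E$ with $\wind E<0$ such that $A:=U^\sharp-\sigma E$ is anti-stable. Then
\[
L':=W_LA^\sharp=L\big(I-\sigma(EU)^\sharp\big)
\]
is stable, and $\|W^{-1}L'-I\|\le\eta+(1+\eta)\sigma\le2\eta/(1-\eta)$. Finally, $\wind(EU)<0$ and $\sigma EU=I-AU$. By Lemma \ref{lem:index}, $d((EU)^\sharp)\le d(EU)\le d(U)$. Hence $\delta(L')=d(L')\le d(L)+d(L^\sharp)=\delta(L)$.
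\end{proof}

\section{Construction of the compressed matrices and their linearizations}\label{sec:main}

\subsection{Arbitrary rational matrices}

The proof of the next theorem uses Lemma \ref{lem:deflate} in two ways. First, an all-pass error separates the large values $\rho_j$, at the cost of one pole each. The estimate of the remainder adapts the index count that Glover \cite{Glover84} used in the additive case. Then the remainder, which contains only small values, is treated with stable errors through Proposition \ref{prop:iterate}.

\begin{theorem}\label{th:main}
Let $G\in\C(z)^{m\times q}$ be nonzero and let $0<\tau\le1/200$. There is a stable $q\times q$ matrix $\Delta$ such that
\[
\|\Delta\|\le65\,\tau\qquad\text{and}\qquad d\big(G(I+\Delta)\big)\le n_G(\tau).
\]
\end{theorem}

\begin{proof}
Let $\Theta$ be the phase of $G$, of size $p\times q$, and write $\rho_j=\sigma_j(\Theta)$. By \eqref{eq:dphase}, we have to bound $d(\Theta(I+\Delta))$. We proceed in four steps.
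\begin{enumerate}
\item \emph{Reduction to a square phase.} If $p<q$, then $I-\Theta^\sharp\Theta$ is a spectral density in $\cR$ of normal rank $q-p$. So it equals $W_0W_0^\sharp$, with $W_0$ stable of size $q\times(q-p)$. Appending the rows of $W_0^\sharp$ to $\Theta$ produces a para-unitary matrix. The new rows are anti-stable, so the $\sigma_j(\Theta)$ do not change. Also, appending rows cannot decrease $d(\Theta(I+\Delta))$. We may therefore assume that $\Theta$ is para-unitary.

\item \emph{The large values.} Let $k:=\#\{j:\rho_j>\tau\}$, $\sigma:=\rho_{k+1}\le\tau$ and $w:=\wind\Theta$. Lemma \ref{lem:index} gives $k+w\ge0$. If $\sigma=0$, we take $\Delta=0$. Otherwise, let $E$ and $\mu$ be given by Theorem \ref{th:glover} for $F=\Theta$, and set
\[
Q:=\Theta-\sigma E,\qquad U:=\Theta^\sharp E,\qquad M:=I-\sigma U=\Theta^\sharp Q .
\]
Then $d(Q)\le k$ and $\|Q\|\le1+\tau$. The matrix $U$ is para-unitary, with $\wind U=-(w+2k+\mu)$. Using Lemma \ref{lem:index}, then \eqref{eq:prod}, and then Lemma \ref{lem:index} again, we obtain for $j\ge1$
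\begin{align*}
\sigma_j(\sigma U^\sharp)&=\sigma_{j+w+2k+\mu}(\sigma U)=\sigma_{j+w+2k+\mu}(\Theta^\sharp Q)\\
&\le(1+\tau)\,\sigma_{j+w+k+\mu}(\Theta^\sharp)=(1+\tau)\,\rho_{j+k+\mu}.
\end{align*}
Lemma \ref{lem:deflate}, applied with the error $\sigma E$, gives $M=M_-M_+$ with
\[
d(\Theta M_-)\le k\qquad\text{and}\qquad v(M_+)\le\frac{1+\tau}{1-\tau}\sum_{j>k}\rho_j .
\]

\item \emph{The small values.} Apply Proposition \ref{prop:iterate} to $X=M_+$ with $\eta=25\tau/2$. It gives $L\in\cR$ with $\|M_+^{-1}L-I\|\le e^{25\tau}-1$ and
\[
\delta(L)\le\frac{24}{25\,\tau}\cdot\frac{201}{199}\sum_{j>k}\rho_j\le\frac1\tau\sum_{j>k}\rho_j .
\]
Since $M_-L=M\,(M_+^{-1}L)$ and $26\tau\le0.13$,
\[
\|M_-L-I\|\le(1+\tau)e^{25\tau}-1\le e^{26\tau}-1\le27.8\,\tau\le0.139 .
\]

\item \emph{Stability.} Lemma \ref{lem:stabilize}, with $W=M_-^{-1}$, gives a stable $L'$ with $\delta(L')\le\delta(L)$ such that the stable matrix $\Delta:=M_-L'-I$ satisfies $\|\Delta\|\le55.6\,\tau/0.861\le65\,\tau$. Finally,
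\[
d\big(\Theta(I+\Delta)\big)\le d(\Theta M_-)+\delta(L')\le k+\frac1\tau\sum_{j>k}\rho_j=n_G(\tau).\qedhere
\]
\end{enumerate}
\end{proof}

If the degree is prescribed instead of the error, we obtain the counterpart of \eqref{eq:green}.

\begin{corollary}\label{cor:order}
Let $G\ne0$ be stable, let $r\ge0$ be an integer, and let $\tau_r$ be given by \eqref{eq:taur} with $\rho_j=\rho_j(G)$. If $\tau_r<1/200$, then there is a stable $\Delta$ with $\|\Delta\|\le66\,\tau_r$ such that $G(I+\Delta)$ is stable and has McMillan degree at most $r$.
\end{corollary}

\begin{proof}
If $\tau_r=0$, take $\Delta=0$. Otherwise, apply Theorem \ref{th:main} with $\tau$ slightly larger than $\tau_r$. If $k$ attains the minimum in \eqref{eq:taur}, then $n_G(\tau)\le k+\tau^{-1}\sum_{j>k}\rho_j<r+1$.
\end{proof}

\subsection{Para-Hermitian matrices and spectral densities}

The stability of $\Delta$ is what allows us to preserve the structure. Indeed, $(I+\Delta)^\sharp$ is then an anti-stable unit, so multiplying by it restores the symmetry without creating poles in the unit disk.

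\begin{theorem}\label{th:para}
Let $R\in\C(z)^{m\times m}$ be nonzero and para-Hermitian (resp., para-skew-Hermitian), and let $0<\varepsilon\le1$. There is a stable $\Delta$ with $\|\Delta\|\le\varepsilon/3$ such that the para-Hermitian (resp., para-skew-Hermitian) matrix $\widetilde R:=(I+\Delta)^\sharp R(I+\Delta)$ has the following properties:
\begin{itemize}
\item[\rm(a)] $d(\widetilde R)\le\sum_j\min\{1,\,200\,\rho_j(R)/\varepsilon\}$.
\item[\rm(b)] At every $z\in S^1$ that is not a pole, the eigenvalues, ordered along the real (resp., imaginary) axis, satisfy
\[
|\lambda_i(\widetilde R(z))-\lambda_i(R(z))|\le\varepsilon\,|\lambda_i(R(z))|,\qquad i=1,\dots,m.
\]
\item[\rm(c)] $R$ and $\widetilde R$ have the same normal rank, and the same zeros and poles on $S^1$, with the same partial multiplicities.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Theorem \ref{th:main} to $G=R$ with $\tau=\varepsilon/200$. Then $\|\Delta\|\le\varepsilon/3$ and $d(\widetilde R)=d(R(I+\Delta))$, which proves (a). By Ostrowski's theorem \cite[Theorem 4.5.9]{HJ}, applied to $R(z)$ (resp., $iR(z)$), the congruence multiplies each ordered eigenvalue by a number between $(1-\varepsilon/3)^2\ge1-\varepsilon$ and $(1+\varepsilon/3)^2\le1+\varepsilon$. This proves (b). Finally, $I+\Delta$ and $(I+\Delta)^\sharp$ are finite and invertible at every point of $S^1$. So they do not change the local Smith--McMillan form there, which proves (c).
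\end{proof}

By Theorem \ref{th:lower}, for $\varepsilon\le1/2$ and distinct values $\rho_j<1$, the bound in (a) is optimal in the worst case, up to the constant $200$ and rounding. This remains so if we admit every para-Hermitian $\widetilde R$ that satisfies (b), whether or not it is congruent to $R$.

For a spectral density, we can instead perturb the spectral factor. This controls the whole quadratic form and also keeps the null spaces.

\begin{theorem}\label{th:density}
Let $\Phi$ be a spectral density with minimum phase factor $W$, and let $0<\varepsilon\le1$. There is a spectral density $\widetilde\Phi$ with
\[
d(\widetilde\Phi)\le\sum_j\min\{1,\,200\,\rho_j(W)/\varepsilon\}
\]
such that $(1-\varepsilon)\Phi\le\widetilde\Phi\le(1+\varepsilon)\Phi$ at all points of $S^1$ that are not poles. Moreover, $\Phi$ and $\widetilde\Phi$ have the same left and right minimal indices, and the same zeros and poles on $S^1$, with the same partial multiplicities.
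\end{theorem}

\begin{proof}
Apply Theorem \ref{th:main} to $G=W$ with $\tau=\varepsilon/200$. Set $\widetilde W:=W(I+\Delta)$ and $\widetilde\Phi:=\widetilde W\widetilde W^\sharp$. Since $d(\widetilde W^\sharp)=0$, we have $d(\widetilde\Phi)\le d(\widetilde W)\le n_W(\tau)$. The inequalities follow from $\|\Delta\|\le\varepsilon/3$. The left and right rational null spaces of both densities are those of $W$ and $W^\sharp$, respectively, so the minimal indices agree.

Let $\zeta\in S^1$. The matrices $W$ and $\widetilde W$ have the same structural indices $e_1\le\cdots\le e_p$ at $\zeta$. Set $D:=\diag((z-\zeta)^{e_i})$. Each of the two densities is equivalent at $\zeta$ to a matrix $\diag(DPD^\sharp,0)$, with $P$ para-Hermitian and positive definite at $\zeta$. Write $P=T\Sigma T^\sharp$, with $T$ unit lower triangular and $\Sigma$ diagonal, both finite and invertible at $\zeta$. Then $DTD^{-1}$ is also finite and invertible at $\zeta$, so $DPD^\sharp$ is equivalent there to $D\Sigma D^\sharp$. Hence both densities have the structural indices $2e_1,\dots,2e_p$ at $\zeta$.
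\end{proof}

\subsection{Palindromic linearizations}

Recall that a pencil is $*$-palindromic (resp., $*$-anti-palindromic) if it has the form $zA+A^*$ (resp., $zA-A^*$). Strongly minimal linearizations are understood as in \cite[Section 2]{DNQV}.

\begin{corollary}\label{cor:pencil}
In Theorem \ref{th:para}, suppose that $-1$ is not a pole of $R$. Then $(1+z)\widetilde R(z)$ has a strongly minimal $*$-palindromic (resp., $*$-anti-palindromic) linearization of size at most
\[
m+\delta_{S^1}(R)+2\sum_j\min\{1,\,200\,\rho_j(R)/\varepsilon\}.
\]
The same holds for $\Phi$ and $\widetilde\Phi$ in Theorem \ref{th:density}, with $\rho_j(W)$ in place of $\rho_j(R)$.
\end{corollary}

\begin{proof}
A structured strongly minimal linearization exists by \cite[Theorem 4.3]{DNQV}. Its state pencil is regular. By minimality and \cite[Proposition 4.4]{DNQV}, the finite and infinite eigenvalues of the state pencil are the poles of $\widetilde R$, with the same multiplicities. The state pencil therefore has size $\delta(\widetilde R)=\delta_{S^1}(R)+2d(\widetilde R)$. The argument for $\widetilde\Phi$ is identical.
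\end{proof}

The assumption on $-1$ can always be met by rotating the variable.

\begin{example}
Suppose that $\rho_j=c\,j^{-\alpha}$ for $j\le n$, with $0<c<1$, $\alpha>1$ and $n$ very large. Comparison with an integral gives
\[
n_G(\tau)\le\frac{\alpha}{\alpha-1}\,(c/\tau)^{1/\alpha}.
\]
Hence $O(\varepsilon^{-1/\alpha})$ poles suffice for an approximation $G(I+\Delta)$ with $\|\Delta\|\le\varepsilon$. By Proposition \ref{prop:lower}, this order is necessary for \emph{every} $G$ with these values, as long as $\rho_n\le\varepsilon<\rho_1$. The bound \eqref{eq:green} guarantees, uniformly in $n$, only the order $\varepsilon^{-1/(\alpha-1)}$. For $\alpha=3/2$, the two orders are $\varepsilon^{-2/3}$ and $\varepsilon^{-2}$.
\end{example}

\section{Conclusions and future work}\label{sec:concl}

For $0<\varepsilon\le1$, we have shown that every nonzero complex para-Hermitian rational matrix can be compressed, with relative error $\varepsilon$ in all its eigenvalues on the unit circle, to one with at most $n_R(\varepsilon/200)$ pairs of poles off the circle. The zeros and poles on the circle are unchanged, and the palindromic linearization shrinks accordingly. For $\varepsilon\le1/2$ and distinct relative Hankel singular values in $(0,1)$, this determines the worst-case degree, up to a constant factor in $\varepsilon$ and rounding. The corresponding results for spectral densities and stable systems improve the order of the classical relative error bounds.

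Several questions remain. Our constants are not optimized, so \eqref{eq:green} is numerically better when the $\rho_j$ decay very fast. The approximations are not those produced by balanced stochastic truncation, and we have analyzed neither the cost nor the rounding errors of their construction. We have also not treated the preservation of real coefficients. It would be useful to have a state-space version of Lemma \ref{lem:deflate} that acts directly on the palindromic pencil.

\end{document}
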